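# Matching field-of-values bounds for restarted GMRES and restarted harmonic Arnoldi

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a positive real matrix $A$, restarted GMRES for $Ax=b$ and the restarted harmonic Arnoldi method for $f(A)b$, with $f$ a Stieltjes function, converge for every restart length $m$. We study how fast they converge in exact arithmetic. Let the field of values of $A$ lie in a compact convex set $E\not\ni0$. For every such set and every $m\ge2$ we determine the worst-case convergence rate of restarted GMRES up to an absolute constant factor: it is the rate for normal matrices with spectrum in $E$. If $E$ contains a disk through its point nearest to the origin, a cycle loses only $O(\sqrt m)$ steps against the worst-case rate of unrestarted GMRES, with a constant depending only on the relative size of the disk. In Elman's setting, where only the norm of $A$ and a positive lower bound for its Hermitian part are prescribed, the loss is at most 84 steps per cycle, and we find the exact worst-case factor for $m=2$. For positive real $A$, all upper bounds carry over to Stieltjes functions. So do the lower bounds, as asymptotic rates, if $E$ is symmetric about the real axis and $f$ is singular at the origin.

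**Key words.** matrix functions, restarted GMRES, harmonic Ritz values, field of values, Faber polynomials, Elman estimate

**AMS subject classifications.** 65F60, 65F10, 15A60, 30E10

## 1. Introduction

Consider the task of computing $f(A)b$, where $A\in\mathbb C^{n\times n}$, $b\in\mathbb C^n$, and

$$
f(z)=\int_0^\infty\frac{d\mu(t)}{t+z},\qquad \mu\ge0,\qquad \int_0^\infty\frac{d\mu(t)}{1+t}<\infty, \tag{1.1}
$$

is a Stieltjes function such as $z^{-1}$, $z^{-1/2}$ or $\log(1+z)/z$. When only $m$ Arnoldi vectors fit into memory, a Krylov subspace method has to be restarted [8]; see [4] for a recent survey.

Frommer, Güttel and Schweitzer [12] proved that restarting preserves convergence in two situations. For Hermitian positive definite $A$ they obtained the rate of restarted conjugate gradients. For *positive real* $A$, meaning that the field of values $W(A)=\{x^HAx:\|x\|=1\}$ lies in the open right half-plane, they introduced the restarted harmonic Arnoldi method and bounded its error by the residual of restarted GMRES. They also reported that their explicit rate in this second case is far from the observed one.

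The difficulty lies in the theory of restarted GMRES, which offers two kinds of field-of-values bounds. The first says that a cycle multiplies the residual norm by at most

$$
(1-\delta_A\delta_A')^{m/2}\le\bigl(1-\delta_A^2/\|A\|^2\bigr)^{m/2}, \tag{1.2}
$$

where $\delta_A$ and $\delta_A'$ are the distances of $W(A)$ and $W(A^{-1})$ from the origin. The left-hand bound [7, 22] is the one used in [12], and the right-hand one is Elman's [9]. Both repeat a one-step estimate $m$ times, so they predict no benefit from longer cycles.

To state the second kind, let $E\not\ni0$ be a compact convex set with more than one point, and let $\Pi_m$ be the set of polynomials $p$ of degree at most $m$ with $p(0)=1$. Define

$$
\Gamma_m(A)=\min_{p\in\Pi_m}\|p(A)\|,\qquad
\Gamma_m(E)=\sup_{W(A)\subseteq E}\Gamma_m(A),\qquad
M_m(E)=\min_{p\in\Pi_m}\max_E|p| .
$$

Norms are Euclidean, and the supremum runs over matrices of all sizes. Let $g_E$ be the Green function of the complement of $E$ with pole at infinity, and put $\gamma=e^{-g_E(0)}$. The worst-case factor of a GMRES cycle lies between $M_m(E)$ and $\Gamma_m(E)$, and it is known [2, 3, 6] that

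$$
\gamma^m\le M_m(E)\le\Gamma_m(E)\le\min\bigl\{3\gamma^m,\ (1+\sqrt2)M_m(E)\bigr\}. \tag{1.3}
$$

Thus $\gamma$ is the worst-case factor per step of unrestarted GMRES. A restarted method, however, pays the prefactor in (1.3) in every cycle. Any fixed prefactor larger than one makes the bound useless once a single cycle achieves only a small reduction.

**Example 1.1.** Suppose we know only that $\|A\|\le1$ and that the Hermitian part of $A$ is at least $10^{-4}I$. In the worst case, unrestarted GMRES needs about $1.3\cdot10^4$ steps for each further reduction of the residual by the factor $e$. For the restarted method, (1.2) guarantees this reduction only after about $2\cdot10^8$ steps, and the bound $3\gamma^m$ exceeds one for all $m\le14000$. Theorem 6.1 gives $2\cdot10^4$ steps for every even $m$, and $1.42\cdot10^4$ steps for $m=1000$.

We prove the following bounds, none of which has a prefactor.

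* For every $E$ and every $m\ge2$ we have $\Gamma_m(E)\le M_m(E)^{1/125}$ (Theorem 4.3). Nonnormality therefore increases the worst-case number of cycles by at most an absolute factor. This is false for $m=1$.
* If $E$ contains a disk of radius $r\operatorname{diam}E$ through its point nearest to the origin, then $\Gamma_m(E)\le\gamma^{m-54\sqrt m/r}$ (Theorem 5.2). The relative cost of restarting then tends to zero as $m$ grows, uniformly in the distance of $E$ from the origin.
* In Elman's setting the worst-case factor lies between $\gamma^m$ and $\gamma^{m-84}$, and for $m=2$ it equals $1-\delta_A/\|A\|$ (Theorem 6.1).

The closest earlier results are those of Beckermann, Goreinov and Tyrtyshnikov [3] and Beckermann [2], who identified $\gamma$ as the replacement for Elman's factor in unrestarted GMRES. Recent analyses of sketched methods for Stieltjes functions [14, 15] also work with positive real matrices, but address the effect of sketching.

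One part of the picture is known in optimization. The analysis of the extragradient method [1, 17, 23] yields a quadratic $p\in\Pi_2$ with $\|p(A)\|\le1-c\,\delta_A/\|A\|$ for an absolute $c>0$, and hence the correct order of magnitude in Elman's setting. The idea that an inexact resolvent step can remain nonexpansive, which motivates section 3, comes from Solodov and Svaiter [21]. To our knowledge, neither the result for arbitrary convex sets nor the recovery of the factor $\gamma$ without a prefactor has appeared before.

Section 2 recalls the link between the two restarted methods and the known results we need. Section 3 develops a way of constructing contractive matrix polynomials. It is applied to general convex sets in section 4, to sets without a corner facing the origin in section 5, and to Elman's setting in section 6. Section 7 gives the consequences for Stieltjes functions. We assume exact arithmetic throughout and have not optimized the constants 125, 54 and 84.

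## 2. Restarted harmonic Arnoldi and restarted GMRES

Let $r^{(k)}$ be the residual after $k$ cycles of GMRES with restart length $m$, starting from $r^{(0)}=b$. Each cycle minimizes $\|p(A)r^{(k-1)}\|$ over $p\in\Pi_m$, so

$$
\|r^{(k)}\|\le\Gamma_m(A)^k\|b\|. \tag{2.1}
$$

Write $r^{(k)}=p^{(k)}(A)b$, where $p^{(k)}$ is the product of the $k$ minimizing polynomials. For positive real $A$, the zeros of $p^{(k)}$ are the harmonic Ritz values of these cycles. The restarted harmonic Arnoldi approximation is $f_m^{(k)}=q(A)b$, where $q$ is the Hermite interpolant of $f$ at these zeros. If a cycle finds an invariant subspace, both methods terminate with the exact result, and we regard all later errors as zero.

The following is a Euclidean norm version of [12, eq. (6.12)]. It rests on the collinearity of shifted residuals from [11].

**Proposition 2.1.** *Let $A$ be positive real, let $\lambda>0$ be the smallest eigenvalue of $(A+A^H)/2$, and let $f$ be as in (1.1). Then*

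$$
f(A)b-f_m^{(k)}=\int_0^\infty\frac{(A+tI)^{-1}r^{(k)}}{p^{(k)}(-t)}\,d\mu(t),
\qquad
\|f(A)b-f_m^{(k)}\|\le f(\lambda)\,\|r^{(k)}\|. \tag{2.2}
$$

*Proof.* The reciprocal of a harmonic Ritz value $\vartheta$ lies in $W(A^{-1})$ and so has positive real part. Hence $|1+t/\vartheta|\ge1$ and $|p^{(k)}(-t)|\ge1$ for $t\ge0$. The error of interpolating $(z+t)^{-1}$ at the zeros of $p^{(k)}$ is $p^{(k)}(z)/\bigl(p^{(k)}(-t)(z+t)\bigr)$, and integration gives the identity. The estimate follows from $\|(A+tI)^{-1}\|\le(\lambda+t)^{-1}$. ∎

For a single cycle, the next statement is a standard fact about normal matrices; cf. [13, 16]. We include the argument because we need it for all cycles at once.

**Proposition 2.2.** *Let $p\in\Pi_m$ attain $M_m(E)$. There are a diagonal matrix $A$ with $W(A)\subseteq E$ and a vector $b\ne0$ such that $p^{(k)}=p^k$ and $\|r^{(k)}\|=M_m(E)^k\|b\|$ for all $k$.*

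*Proof.* By the characterization of best uniform approximations [20], there are finitely many distinct points $z_i\in E$ and weights $w_i>0$ such that

$$
|p(z_i)|=M_m(E),\qquad \sum_i w_i\overline{p(z_i)}\,z_i^l=0\quad(l=1,\dots,m).
$$

Take $A=\operatorname{diag}(z_i)$ and $b=(\sqrt{w_i})$. The second relation consists of the normal equations of GMRES, so $p(A)b$ is the first residual. It is nonzero, so there are more than $m$ points and the minimizing polynomial is unique. The entries of $p(A)b$ have moduli $M_m(E)\sqrt{w_i}$. The next cycle therefore has the same normal equations, and the claim follows by induction. ∎

For a compact convex set $K$ with more than one point, let $\Phi$ map the exterior of $K$ conformally onto $\{|w|>1\}$, with $\Phi(\infty)=\infty$. Then $g_K=\log|\Phi|$ outside $K$, and we set $g_K=0$ on $K$. The sublevel sets of $g_K$ are convex [19, Chap. 2]. Every polynomial $P$ satisfies the Bernstein–Walsh inequality

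$$
|P(\zeta)|\le e^{g_K(\zeta)\deg P}\max_K|P|.
$$

The Faber polynomial $F_l$ is the polynomial part of $\Phi^l$ at infinity. We collect the other results that we use.

**Theorem 2.3.** *Let $W(B)\subseteq K$ and $l\ge1$.*

(i) (Beckermann [2]) *We have $\|F_l(B)\|\le2$. In particular, $|F_l|\le2$ on $K$.*

(ii) (Kövari and Pommerenke [18]) *We have $|F_l-\Phi^l|\le1$ outside $K$.*

(iii) (Crouzeix and Palencia [6]) *If $\varphi$ is analytic near $W(B)$, then $\|\varphi(B)\|\le(1+\sqrt2)\max_{W(B)}|\varphi|$.*

(iv) (von Neumann [24]) *If $B$ is positive real and $\varphi$ is analytic with $|\varphi|\le1$ in the open right half-plane, then $\|\varphi(B)\|\le1$.*

Parts (i) and (ii), applied to $F_m/F_m(0)$ for the set $E$, give

$$
\Gamma_m(E)\le\min\Bigl\{1,\frac2{\gamma^{-m}-1}\Bigr\}\le3\gamma^m. \tag{2.3}
$$

## 3. Contractive polynomials from a shifted system

Multiplying $A$ and $E$ by a nonzero scalar changes none of $\Gamma_m$, $M_m$ and $\gamma$. In sections 3–5 we therefore assume that the point of $E$ nearest to the origin is $\delta=\operatorname{dist}(0,E)>0$. We write

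$$
\zeta=z-\delta,\qquad K=E-\delta,\qquad B=A-\delta I,\qquad G(u)=g_K(-u)\quad(u\ge0).
$$

Then $0\in K\subseteq\{\operatorname{Re}\zeta\ge0\}$ and $\gamma=e^{-G(\delta)}$. From now on $\Phi$ and $F_l$ refer to $K$. If $P$ has degree at most $m$ and $P(-\delta)\neq0$, then $P(z-\delta)/P(-\delta)\in\Pi_m$. Consequently

$$
\|P(B)\|\le1\quad\Longrightarrow\quad\Gamma_m(A)\le|P(-\delta)|^{-1}. \tag{3.1}
$$

We thus need polynomials for which $P(B)$ is a contraction and which grow quickly to the left of $K$. The following lemma supplies the contractions.

**Lemma 3.1.** *Let $W(B)$ lie in the closed right half-plane, let $u>0$, and let $T$ and $X$ be matrices of norm at most one that commute with $B$. Then*

$$
\|(u^2T+B^2X)(uI+B)^{-2}\|\le1 .
$$

*Proof.* Put $R=u(uI+B)^{-1}$ and $N=B(uI+B)^{-1}$, so that the matrix in question is $RTR+NXN$. For $x=(uI+B)v$ we have

$$
\|x\|^2=u^2\|v\|^2+2u\operatorname{Re}v^HBv+\|Bv\|^2\ge\|Rx\|^2+\|Nx\|^2 .
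$$

The same argument for $B^H$ gives $\|y\|^2\ge\|R^Hy\|^2+\|N^Hy\|^2$. Hence

$$
|y^H(RTR+NXN)x|\le\|R^Hy\|\,\|Rx\|+\|N^Hy\|\,\|Nx\|\le\|x\|\,\|y\|.\qquad∎
$$

We will choose $X$ so that the double pole at $-u$ cancels. The constants of Theorem 2.3 then enter only through the requirement $\|X\|\le1$, which can be met by taking the shift $u$ large enough. To quantify this we need the growth of the Green function.

**Lemma 3.2.** *For $u>0$, the number $h=-u\Phi'(-u)/\Phi(-u)$ satisfies*

$$
|h|\ge\operatorname{Re}h=uG'(u)\ge\tanh\bigl(G(u)/2\bigr).
$$

*In particular, $G$ increases strictly from $0$ to $\infty$, and $u^{-1}\sinh^2(G(u)/2)$ is nondecreasing.*

*Proof.* For $s>1$ we have $K\subseteq sK$, and hence $g_K(s\zeta)\ge g_{sK}(s\zeta)=g_K(\zeta)$. Differentiating at $s=1$ shows that the harmonic function $\operatorname{Re}(\zeta\Phi'(\zeta)/\Phi(\zeta))$ is nonnegative outside $K$. Its value at infinity is one. Harnack's inequality in the variable $1/\Phi$ bounds it below by $(|\Phi|-1)/(|\Phi|+1)=\tanh(g_K/2)$. Finally, the derivative of $\log\sinh^2(G/2)$ is $G'\coth(G/2)\ge1/u$. ∎

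**Lemma 3.3.** *Let $j\ge2$ be an integer and let $u>0$ satisfy $\Lambda:=jG(u)\ge6$. For all $\alpha,\beta\in\mathbb C$ with $|\alpha|\le1$ and $|\beta|\le2$, there is a polynomial $X$ of degree at most $j$ such that*

$$
X(-u)=\alpha,\qquad -uX'(-u)=\beta,\qquad \|X(B)\|\le e^{3-\Lambda/2}\quad\text{whenever }W(B)\subseteq K .
$$

*In particular, $|X|\le e^{3-\Lambda/2}$ on $K$.*

*Proof.* By Theorem 2.3(ii), the function $R_i(w)=F_i(\Phi^{-1}(w))-w^i$ is bounded by one for $|w|>1$. At $w=\Phi(-u)$, the Schwarz–Pick lemma in the variable $1/w$ gives

$$
|wR_i'(w)|\le\frac1{2\sinh G(u)}\le\frac j{12}.
$$

Put $q_i=F_i/F_i(-u)$ and $\nu_i=-uq_i'(-u)$. With $h$ from Lemma 3.2, the chain rule yields

$$
\nu_i=h(i+\epsilon_i),\qquad
|\epsilon_i|=\left|\frac{wR_i'(w)-iR_i(w)}{w^i+R_i(w)}\right|\le\frac{i+j/12}{e^{\Lambda i/j}-1}.
$$

We use the indices $j$ and $l=\lceil j/2\rceil$. Since $j/2\le l\le2j/3$, we have $|\epsilon_l|\le0.04j$ and $|\epsilon_j|\le0.003j$. Moreover, Lemma 3.2 gives $j|h|\ge j\tanh(3/j)\ge2\tanh(3/2)>1.8$. It follows that

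$$
|\nu_j-\nu_l|\ge0.29\,j|h|,\qquad |\alpha\nu_i-\beta|\le2.115\,j|h|\quad(i=l,j).
$$

The polynomial

$$
X=\frac{(\alpha\nu_j-\beta)q_l-(\alpha\nu_l-\beta)q_j}{\nu_j-\nu_l}
$$

satisfies both interpolation conditions, and the coefficients of $q_l$ and $q_j$ have modulus at most $7.3$. By Theorem 2.3(i) and (ii),

$$
\|X(B)\|\le7.3\Bigl(\frac2{e^{\Lambda/2}-1}+\frac2{e^\Lambda-1}\Bigr)\le7.3\cdot0.11\,e^{3-\Lambda/2}\le e^{3-\Lambda/2}.
$$

The last assertion is the case of $1\times1$ matrices. ∎

## 4. Convergence for an arbitrary field of values

For a given restart length, the relevant geometric quantity is the distance $d_m>0$ defined by

$$
G(d_m)=6/m. \tag{4.1}
$$

It is measured along the outward normal of $E$ at its point nearest to the origin, and it depends on $K$ but not on $\delta$.

**Lemma 4.1.** *For every $m\ge2$ we have $\Gamma_m(E)\le(1+4\delta/d_m)^{-1/2}$.*

*Proof.* Let $W(B)\subseteq K$. Apply Lemma 3.3 with $j=m$, $u=d_m$, $\alpha=-1$ and $\beta=2$. Then $\|X(B)\|\le1$, and $u^2+\zeta^2X(\zeta)$ has a double zero at $-u$. Thus

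$$
P(\zeta)=\frac{u^2+\zeta^2X(\zeta)}{(u+\zeta)^2}
$$

is a polynomial of degree at most $m$ with $P(0)=1$ and $P'(0)=-2/u$. Lemma 3.1 with $T=I$ gives $\|P(B)\|\le1$.

Write $P(\zeta)=\prod_i(1-c_i\zeta)$, so that $\sum_ic_i=2/u$. If $\operatorname{Re}c<0$, then for every $x$,

$$
\|(I+\bar cB)x\|^2-\|(I-cB)x\|^2=4\operatorname{Re}c\,\operatorname{Re}x^HBx\le0 .
$$

We may therefore replace each $c_i$ having negative real part by $-\bar c_i$. This gives a polynomial $\widetilde P$ with $\|\widetilde P(B)\|\le1$ and

$$
|\widetilde P(-\delta)|^2\ge\prod_i\bigl(1+2\delta|\operatorname{Re}c_i|\bigr)\ge1+4\delta/u .
$$

Now apply (3.1). ∎

The next lemma limits what any polynomial can achieve on $E$.

**Lemma 4.2.** *For every $m\ge1$ and every $u\ge\delta$,*

$$
M_m(E)^{-2}-1\le\frac\delta u\bigl(e^{2mG(u)}-1\bigr).
$$

*Proof.* Let $P$ maximize $|P(-\delta)|$ among the polynomials of degree at most $m$ with $|P|\le1$ on $K$. Then $|P(-\delta)|=1/M_m(E)$. Every zero $\vartheta$ of $P$ has $\operatorname{Re}\vartheta\ge0$. Otherwise, replacing it by $-\bar\vartheta$ would increase $|P(-\delta)|$ without increasing $|P|$ on $K$.

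Hence $\varphi(s)=|P(-s)|^2$ is a positive multiple of $\prod_i(s^2+2s\operatorname{Re}\vartheta_i+|\vartheta_i|^2)$. This polynomial has nonnegative coefficients, so it is convex for $s\ge0$. We have $\varphi(0)\le1$, and $\varphi(u)\le e^{2mG(u)}$ by the Bernstein–Walsh inequality. The claim follows from $\varphi(\delta)\le(1-\delta/u)\varphi(0)+(\delta/u)\varphi(u)$. ∎

Combining the two lemmas gives the first main result.

**Theorem 4.3.** *Let $E\not\ni0$ be a compact convex set with more than one point, and let $m\ge2$. Then*

$$
M_m(E)\le\Gamma_m(E)\le\Bigl(1+\frac{M_m(E)^{-2}-1}{125}\Bigr)^{-1/2}\le M_m(E)^{1/125}. \tag{4.2}
$$

*If in addition $\gamma^m\ge e^{-6/5}$, then*

$$
\Bigl(1+\frac{500\,\delta}{d_m}\Bigr)^{-1/2}\le M_m(E)\le\Gamma_m(E)\le\Bigl(1+\frac{4\delta}{d_m}\Bigr)^{-1/2}. \tag{4.3}
$$

*Proof.* The inequality $M_m(E)\le\Gamma_m(E)$ follows from Proposition 2.2, and the last inequality in (4.2) is Bernoulli's. Put $x=mG(\delta)$, so that $\gamma^m=e^{-x}$.

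Suppose first that $x\le6/5$, and choose $u$ with $mG(u)=6/5$. Then $\delta\le u\le d_m$. Lemma 3.2 and the monotonicity of $\sinh(5y)/\sinh y$ for $y>0$ give

$$
\frac{d_m}u\le\frac{\sinh^2(3/m)}{\sinh^2(0.6/m)}\le\frac{\sinh^2(1.5)}{\sinh^2(0.3)}<49 .
$$

By Lemma 4.2,

$$
M_m(E)^{-2}-1\le49(e^{2.4}-1)\,\delta/d_m\le500\,\delta/d_m .
$$

Together with Lemma 4.1 this proves (4.3), and (4.3) implies the middle inequality in (4.2).

If $x>6/5$, then (2.3) and $M_m(E)\ge\gamma^m$ give

$$
\Gamma_m(E)^{-2}-1\ge\tfrac14(e^x-3)(e^x+1),\qquad M_m(E)^{-2}-1\le(e^x-1)(e^x+1).
$$

Since $4(e^x-1)/(e^x-3)<30$ in this range, (4.2) holds here as well. ∎

The hypothesis $m\ge2$ cannot be dropped. The matrix

$$
A=\begin{bmatrix}1+\delta&2\\0&1+\delta\end{bmatrix}
$$

has the disk $E=\{|z-1-\delta|\le1\}$ as its field of values, and $M_1(E)=(1+\delta)^{-1}$. For $b=(1,-1)^T/\sqrt2$ we find $b^HAb=\delta$ and $\|Ab\|^2=1+\delta^2$, whence $\Gamma_1(A)\ge(1+\delta^2)^{-1/2}$. No fixed positive power of $M_1(E)$ bounds this as $\delta\to0$.

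Two extreme shapes indicate how much is lost in Lemma 4.1 when $m$ is large and $\delta\to0$. For the interval $K=[0,1]$ we have $d_m=\sinh^2(3/m)$. The bound is then about $1-\frac29m^2\delta$, against the Chebyshev value $1-2m^2\delta$. For the disk $K=\{|\zeta-1|\le1\}$ we have $d_m=e^{6/m}-1$. The bound is about $1-\frac13m\delta$, against $M_m(E)\approx1-m\delta$.

Sectors interpolate between these cases. Let $K=\{|\arg\zeta|\le\theta,\ |\zeta|\le1\}$ with $0\le\theta\le\pi/2$, and put $\omega=2-2\theta/\pi$. The behavior of the conformal map at the vertex gives $G(u)\asymp u^{1/\omega}$ for $u\le1$, and hence $d_m\asymp m^{-\omega}$, with constants depending on $\theta$. In the range of (4.3), the worst-case number of matrix-vector products per digit is therefore of order

$$
\delta^{-1}m^{-(1-2\theta/\pi)} .
$$

Without restarts it is of order $\delta^{-1/\omega}$; see [5] for related complexity results for normal matrices. At a corner, restarting with fixed $m$ thus costs an unbounded factor as $\delta\to0$.

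## 5. Restarting at the rate of the unrestarted method

When no corner faces the origin, the constant in (4.2) can be removed asymptotically. To this end we replace $T=I$ in Lemma 3.1 by a high power of the conformal map, continued into the right half-plane by reflection. Write $D_\varepsilon^+=\{|\zeta|\le\varepsilon,\ \operatorname{Re}\zeta\ge0\}$.

**Theorem 5.1.** *Suppose that $D_\varepsilon^+\subseteq K$ for some $\varepsilon>0$, and let $j\ge2$ be an integer with $jG(\varepsilon/5)\ge12$. Then, for all $\delta>0$ and all $m\ge1$,*

$$
\gamma^m\le M_m(E)\le\Gamma_m(E)\le\gamma^{m-j}.
$$

*Proof.* Only the last inequality is new. It is trivial for $m\le j$, and it follows from (2.3) if $\gamma^{-j}\ge3$. We therefore assume that $l=m-j\ge1$ and $\gamma^{-j}<3$. Put $u=\varepsilon/5$. Since $jG(\delta)<\log3<jG(u)$, we have $\delta<u$.

We first split the Faber polynomial $F_l$. Define

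$$
\Theta(\zeta)=
\begin{cases}
\Phi(\zeta),&\operatorname{Re}\zeta<0,\\[2pt]
1\big/\overline{\Phi(-\bar\zeta)},&\operatorname{Re}\zeta\ge0,
\end{cases}
$$

using the continuous extension of $\Phi$ to $\partial K$. The segment $[-i\varepsilon,i\varepsilon]$ belongs to $\partial K$, so $|\Phi|=1$ there. By the reflection principle, $\Theta$ is analytic for $|\zeta|<\varepsilon$ and continuous for $|\zeta|\le\varepsilon$. It is also analytic in the open right half-plane, where $|\Theta|\le1$.

By Theorem 2.3(i) and (ii), the difference $F_l-\Theta^l$ is bounded by $3$ on $K$ and by $1$ on the left half of the disk $|\zeta|\le\varepsilon$. Write

$$
F_l(\zeta)=\Theta(\zeta)^l+a_0+a_1\zeta+\zeta^2S(\zeta), \tag{5.1}
$$

with $S$ analytic at the origin. Then $|a_0|\le1$, and Cauchy's formula on $|\zeta|=\varepsilon$ gives $|a_1|\le2/\varepsilon$. It follows that $|S|\le6/\varepsilon^2$ on this circle and at all points of $K$ outside it. By the maximum principle,

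$$
u^2|S|\le0.24\quad\text{on }K\cup\{|\zeta|\le\varepsilon\}. \tag{5.2}
$$

Note that this bound does not depend on $l$.

Next, let $X_1$ and $X_2$ be the polynomials of degree at most $j$ from Lemma 3.3 for $(\alpha,\beta)=(-1,2)$ and $(\alpha,\beta)=(-ua_1,ua_1)$, respectively. The bound in that lemma is at most $\sigma=e^{-3}<0.05$. Both $u^2+\zeta^2X_1$ and $\zeta^2X_2-u^2a_1\zeta$ have a double zero at $-u$. Therefore

$$
P=\frac{(u^2+\zeta^2X_1)(F_l-a_0)+\zeta^2X_2-u^2a_1\zeta}{(u+\zeta)^2}
$$

is a polynomial of degree at most $l+j=m$. Inserting (5.1), we obtain

$$
P=\frac{u^2\Theta^l+\zeta^2X}{(u+\zeta)^2},\qquad X=u^2S+X_1(F_l-a_0)+X_2 . \tag{5.3}
$$

Let $W(B)$ lie in the interior of $K$. Then $\|\Theta(B)^l\|\le1$ by Theorem 2.3(iv). By (5.2) and Theorem 2.3(i) and (iii),

$$
\|X(B)\|\le0.24(1+\sqrt2)+3\sigma+\sigma<1 .
$$

Lemma 3.1 gives $\|P(B)\|\le1$. Since $P$ is a polynomial, this extends by continuity to all $B$ with $W(B)\subseteq K$.

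It remains to evaluate $P$ at $-\delta$. The Bernstein–Walsh inequality gives $|X_i(-\delta)|\le\sigma\gamma^{-j}\le3\sigma$ for $i=1,2$. Also, $|F_l(-\delta)-a_0|\le\gamma^{-l}+2\le3\gamma^{-l}$. Hence

$$
|X(-\delta)|\le(0.24+12\sigma)\gamma^{-l}\le\gamma^{-l}.
$$

As $|\Theta(-\delta)|=\gamma^{-1}$, (5.3) yields

$$
|P(-\delta)|\ge\frac{u^2-\delta^2}{(u-\delta)^2}\,\gamma^{-l}\ge\gamma^{-l},
$$

and (3.1) finishes the proof. ∎

To apply the theorem we need a lower bound for $G$. A Möbius transformation sending $\pm i$ to $0$ and $\infty$, followed by the power $2/3$, maps the exterior of $D_1^+$ onto a half-plane. With $x=\frac23\arctan u$, this gives

$$
g_{D_1^+}(-u)=\log\frac{\sin(\pi/3+x)}{\sin(\pi/3-x)}=2\operatorname{artanh}\frac{\tan x}{\sqrt3}\ge\frac{2x}{\sqrt3}.
$$

By monotonicity of the Green function,

$$
K\subseteq D_1^+\quad\Longrightarrow\quad G(u)\ge\frac4{3\sqrt3}\arctan u\ge0.6\min\{u,1\}. \tag{5.4}
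$$

A curved boundary can now be treated by enlarging $K$ slightly so that it has a flat piece.

**Theorem 5.2.** *Suppose that $E$ contains a closed disk of radius $r\operatorname{diam}E$, with $r>0$, whose boundary passes through the point of $E$ nearest to the origin. Then, for all $m\ge1$,*

$$
\gamma^m\le M_m(E)\le\Gamma_m(E)\le\gamma^{\,m-54\sqrt m/r}.
$$

*Proof.* Scale so that $\operatorname{diam}E=1$. Then $\Delta=\{|\zeta-r|\le r\}\subseteq K\subseteq D_1^+$. We may assume that $m>54\sqrt m/r$, since otherwise the upper bound is trivial. Put $\varepsilon=4r/\sqrt m<r$, and let $\widetilde K\subseteq D_1^+$ be the convex hull of $K\cup D_\varepsilon^+$.

We compare the two Green functions. For $\operatorname{Re}\zeta\ge0$ we have $|\zeta-r|^2\le r^2+|\zeta|^2$, and thus $g_K(\zeta)\le g_\Delta(\zeta)\le|\zeta|^2/(2r^2)$. Since the sublevel sets of $g_K$ are convex,

$$
g_K(\zeta)\le\frac{\min\{|\zeta|,\varepsilon\}^2}{2r^2}\qquad(\zeta\in\widetilde K).
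$$

Let $y(\zeta)=1+\varepsilon/(2r)-\varepsilon/\zeta$. Outside the interior of $\Delta$ we have $\operatorname{Re}y\ge1$. The function $U=\operatorname{Re}(1/y)$ is therefore harmonic outside $\Delta$, including at infinity, and continuous up to $\partial\Delta$ with $U(0)=0$. It satisfies

$$
U(\zeta)\ge|y(\zeta)|^{-2}\ge\Bigl(\frac32+\frac\varepsilon{|\zeta|}\Bigr)^{-2}\ge\frac4{25\varepsilon^2}\min\{|\zeta|,\varepsilon\}^2 .
$$

Hence $g_K-g_{\widetilde K}\le4\varepsilon^2r^{-2}U$ on $\partial\widetilde K$. Both sides are harmonic outside $\widetilde K$, including at infinity, so the inequality also holds at $-\delta$. Using $U(-\delta)\le\min\{\delta/\varepsilon,1\}$ and (5.4), we find

$$
G(\delta)-g_{\widetilde K}(-\delta)\le\frac{4\varepsilon}{r^2}\min\{\delta,1\}\le\frac{7\varepsilon}{r^2}\,G(\delta).
$$

By (5.4), Theorem 5.1 applies to $\widetilde K$ with $j=\lceil100/\varepsilon\rceil\le101/\varepsilon<m$. Since $E\subseteq\widetilde K+\delta$,

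$$
-\log\Gamma_m(E)\ge(m-j)\Bigl(1-\frac{7\varepsilon}{r^2}\Bigr)G(\delta)\ge\Bigl(m-\frac{101}\varepsilon-\frac{7\varepsilon m}{r^2}\Bigr)G(\delta).
$$

The two subtracted terms add up to $53.25\sqrt m/r$. ∎

## 6. Bounds in terms of the norm and the Hermitian part

For $0<\delta<1$, let $\mathcal A_\delta$ be the class of matrices with $\|A\|\le1$ and $\operatorname{Re}x^HAx\ge\delta\|x\|^2$ for all $x$. Every matrix with $0\notin W(A)$, other than a multiple of the identity, has a scalar multiple in $\mathcal A_\delta$ with $\delta=\delta_A/\|A\|$.

The fields of values of these matrices lie in $E_\delta=\{|z|\le1,\ \operatorname{Re}z\ge\delta\}$. The factor $\gamma$ of this set was computed in [3]:

$$
\gamma_\delta=2\sin\frac{\phi}{4-2\phi/\pi},\qquad \phi=\arccos\delta .
$$

**Theorem 6.1.** *Every $A\in\mathcal A_\delta$ satisfies*

$$
\Gamma_m(A)\le\min\bigl\{(1-\delta)^{\lfloor m/2\rfloor},\ \gamma_\delta^{\,m-84}\bigr\}\qquad(m\ge1). \tag{6.1}
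$$

*Conversely, for each $m$ there are $A\in\mathcal A_\delta$ and $b\ne0$ for which every GMRES cycle multiplies the residual norm by at least $\gamma_\delta^m$. For $m=2$ the factor $1-\delta$ is attained in every cycle.*

*Proof.* Let $p(z)=1-(1+\delta)z+z^2$. Given $x$, put $y=(I-A)x$ and $w=(A-\delta I)x$. Then

$$
y+w=(1-\delta)x,\qquad y+Aw=p(A)x,\qquad (I-A)w=(A-\delta I)y .
$$

Consequently

$$
(1-\delta)^2\|x\|^2-\|p(A)x\|^2=2\operatorname{Re}y^H(A-\delta I)y+\|w\|^2-\|Aw\|^2\ge0 .
$$

Taking powers of $p$ proves the first bound in (6.1). Applied to scalars, the same inequality gives $\gamma_\delta^2\le M_2(E_\delta)\le1-\delta$.

The second bound follows from (2.3) if $\gamma_\delta^{-84}\ge3$. Otherwise $(1-\delta)^{-42}<3$, so $\delta<0.03$, and $K=E_\delta-\delta$ satisfies $D_{0.95}^+\subseteq K\subseteq D_1^+$. By (5.4), $84\,G(0.19)\ge84\cdot0.144>12$. Theorem 5.1 therefore applies with $j=84$.

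Diagonal matrices with entries in $E_\delta$ belong to $\mathcal A_\delta$, so Proposition 2.2 realizes the factor $M_m(E_\delta)\ge\gamma_\delta^m$ in every cycle. For $m=2$, consider the Lagrange basis polynomials for the three points $\delta,e^{i\phi},e^{-i\phi}$ of $E_\delta$. Their moduli at the origin sum to

$$
\frac1{1-\delta^2}+2\cdot\frac{\delta}{2(1-\delta^2)}=\frac1{1-\delta}.
$$

Every polynomial in $\Pi_2$ thus has modulus at least $1-\delta$ at one of these points. Hence $M_2(E_\delta)=1-\delta$. ∎

The quadratic used here is a tuned version of the extragradient polynomial $1-\tau z+\tau^2z^2$ [17]. The scalar value $1-\delta$ agrees with the solution of the Chebyshev problem on a vertical segment by Freund and Ruscheweyh [10].

Since $\delta_A'\le1/\|A\|$, as shown in the proof of [12, Lemma 6.4], the first bound in (6.1) is at least as good as (1.2) for every matrix and every even $m$.

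As $\delta\to0$ we have $-\log\gamma_\delta\sim4\delta/(3\sqrt3)$. The table lists, to leading order in $\delta$, the worst-case number of matrix-vector products per reduction by the factor $e$ in the class $\mathcal A_\delta$. Elman's estimate gives $2/\delta^2$ in every row.

| Restart length | Worst-case count |
|---|---|
| $m=1$ | $2/\delta^2$ |
| $m=2$ | $2/\delta$ |
| $m$ even | between $\frac{3\sqrt3}{4\delta}$ and $\frac2\delta$ |
| $m>84$ | between $\frac{3\sqrt3}{4\delta}$ and $\frac m{m-84}\cdot\frac{3\sqrt3}{4\delta}$ |
| no restarts | $\frac{3\sqrt3}{4\delta}$ |

## 7. Convergence of restarted harmonic Arnoldi for Stieltjes functions

We now return to $f(A)b$ and no longer assume that $E$ has been rotated.

**Theorem 7.1.** *Let $E$ be a compact convex subset of the open right half-plane with more than one point. Put $\lambda=\min_{z\in E}\operatorname{Re}z$, and let $f$ be a Stieltjes function (1.1).*

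(i) *If $W(A)\subseteq E$, then for all $b$ and $k$,*

$$
\|f(A)b-f_m^{(k)}\|\le f(\lambda)\,\|b\|\,\Gamma_m(A)^k .
$$

*In particular, for every $m\ge2$,*

$$
\|f(A)b-f_m^{(k)}\|\le f(\lambda)\,\|b\|\,M_m(E)^{k/125}.
$$

*The upper bounds of Lemma 4.1 and Theorems 5.1, 5.2 and 6.1 may also be substituted for $\Gamma_m(A)$ under their respective hypotheses.*

(ii) *If $E$ is symmetric about the real axis and $0\in\operatorname{supp}\mu$, then for every $m\ge1$ there are a diagonal matrix $A$ with $W(A)\subseteq E$ and a vector $b$ such that*

$$
\lim_{k\to\infty}\|f(A)b-f_m^{(k)}\|^{1/k}=M_m(E)\ge\gamma^m .
$$

*Proof.* Part (i) follows from (2.1), Proposition 2.1, the monotonicity of $f$ on $(0,\infty)$, and Theorem 4.3.

For (ii), symmetry allows us to choose a minimizer $p\in\Pi_m$ with real coefficients. Take $A=\operatorname{diag}(z_i)$ and $b=(\sqrt{w_i})$ from Proposition 2.2. For $t\ge0$, the number $p(-t)$ is real and has modulus at least one. Since $p(0)=1$, it follows that $p(-t)\ge1$. The first component of (2.2) gives, for every $\tau>0$,

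$$
\|f(A)b-f_m^{(k)}\|\ge\sqrt{w_1}\,\Bigl(\frac{M_m(E)}{\max_{0\le t\le\tau}p(-t)}\Bigr)^k\int_{[0,\tau]}\operatorname{Re}\frac1{z_1+t}\,d\mu(t).
$$

The integral is positive because $0\in\operatorname{supp}\mu$. Taking $k$th roots, letting $k\to\infty$ and then $\tau\to0$ shows that the lower limit is at least $M_m(E)$. The matching upper limit follows from (2.2) and $\|r^{(k)}\|=M_m(E)^k\|b\|$. ∎

Part (ii) covers all inverse powers $z^{-\alpha}$ with $0<\alpha\le1$. If the support of $\mu$ begins at $t_0>0$, the theorem can be applied to $A+t_0I$ and the Stieltjes function $f(z-t_0)$. This corresponds to using the shifted harmonic Ritz values suggested in [12, section 6].

Two questions remain open. We do not know whether the exponent $1/125$ in (4.2) can be replaced by one that tends to $1$ as $m\to\infty$, uniformly in $\delta$, when a corner faces the origin. Nor do we know the smallest order of growth that can replace $\sqrt m$ in Theorem 5.2.
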